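# Empirical central limit theorems for cluster functionals at almost every threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under β-mixing, the central limit theorem (CLT) for empirical processes of cluster functionals requires no regularity of the functionals. We ask at which thresholds this remains true without mixing. It can fail at any prescribed threshold, even for a continuous tail array sum of the classical non-mixing AR(1)-process. Nevertheless it holds at almost every threshold. For τ-dependent sequences we prove this for arbitrary bounded Borel functions of the excesses, at almost every threshold and scale. For the AR(1)-process we treat all bounded cluster functionals. There the bracketing CLT holds at almost every threshold if and only if $nv_n^2=O(1)$ and $nr_n^2v_n^3\to0$, where $v_n$ is the exceedance probability and $r_n$ the block length.

## 1. Introduction

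Drees and Rootzén (2010) proved CLTs for empirical processes of cluster functionals (EPCF) of β-mixing sequences. Their functionals need not be continuous, because under β-mixing the coupled blocks are equal with high probability. Doukhan and Gómez (2015) proposed to use instead the τ-dependence of Dedecker and Prieur (2004). Their aim was to cover models such as
$$X_i=\frac{X_{i-1}+\xi_i}{b},\qquad i\in\mathbb Z, \tag{1}$$
where $b\ge2$ is an integer and the $\xi_i$ are independent and uniform on $\{0,\dots,b-1\}$. Here $X_i$ determines the whole past, so the process is not α-mixing (see Andrews, 1984).

A τ-coupling only makes blocks close, which says nothing about a measurable function of them. Limit theorems without mixing therefore pass through regular functions. Gómez (2014) uses Lipschitz approximation for the finite-dimensional distributions (fidis) of EPCF. Dehling, Durieu and Tusche (2014) use brackets of controlled regularity, and Haydn et al. (2013) treat indicators of shrinking balls. The Markov chain theory of Kulik, Soulier and Wintenberger (2019) stays within β-mixing.

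The simplest EPCF is the centered and normalized version of the tail array sum
$$\sum_{i=1}^n\phi\Big(\Big(\frac{X_i-u_n}{a_n}\Big)_+\Big).$$
The theory treats the threshold $u_n$ and the scale $a_n$ as given, although the statistician chooses them. This suggests a question: *given a functional with no regularity, at which thresholds does the CLT hold?*

We obtain three answers.

* **It does not hold at every threshold.** For model (1) and a suitable continuous $\phi$, even tightness fails on a dense $G_\delta$ of thresholds, which may contain any prescribed one (Proposition 1). In particular, Theorem 1 of Doukhan and Gómez (2015) needs a further assumption.
* **It holds at almost every threshold and scale.** This is true for general τ-dependent sequences and every bounded Borel $\phi$ (Theorem 1).
* **For model (1), the exact range is known.** Varying the threshold alone suffices, and all bounded cluster functionals are allowed (Theorem 2). The convergence is uniform under the entropy condition of the independent case, in a range of $r_n$ and $v_n$ that we determine exactly (Theorem 3 and Corollary 1).

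The reason is that a conditional expectation given the remote past acts as a quadrature rule. A change of normalization shifts and dilates its nodes, and on average such a rule integrates every square-integrable function well. Randomly dilated lattice rules were studied by Krieg and Novak (2017) and Ullrich (2017), and our Lemma 3 is a one-dimensional version of their computation. The CLT at almost every frequency of Peligrad and Wu (2010) has a similar form, but a different mechanism. Proposition 1 is a tail analogue of the generic failure of the CLT for ergodic sums (Durieu and Volný, 2010).

Section 2 fixes the notation. Section 3 states the fidis convergence, the uniform convergence and an application. Section 4 gives the examples showing that the restrictions are needed. The τ-coefficients and all proofs are in the Appendix.

## 2. Basic definitions and notations

### 2.1. Cluster functionals

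A **cluster functional** is a measurable real function on $\bigcup_{r\ge1}[0,\infty)^r$ that vanishes on null vectors and is unchanged when leading or trailing zeros are removed. Let $N(x)$ be the number of non-null coordinates of $x$, and let $x_{(1)}\ge x_{(2)}\ge\cdots$ be its ordered coordinates.

We call $f$ **separable** if
$$f(x)=\sum_j\phi_j(x_{(j)}),\qquad \phi_j\text{ Borel},\quad \phi_j(0)=0,\quad \sup_j\|\phi_j\|_\infty<\infty .$$
This includes the sums $\sum_i\phi(x_i)$ and the functions $\phi(\max_ix_i)$ of the cluster maximum.

A **run** of $x$ is a maximal string of consecutive non-null coordinates. The runs version of a cluster functional $f$ is
$$f^\circ(x)=\sum_{y\text{ run of }x}f(y).$$

### 2.2. A family of normalizations

Let $(X_i)_{i\in\mathbb Z}$ be real and stationary. Put $X_{n,i}=((X_i-u_n)/a_n)_+$ and $v_n=\mathbb P\{X_0>u_n\}$. For $s\ge0$ and $t>0$, moving the threshold to $u_n+sa_n$ and the scale to $ta_n$ gives
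$$X^{s,t}_{n,i}=\Big(\frac{X_{n,i}-s}{t}\Big)_+ .$$
The parameters $s,t$ do not depend on $n$. "Almost every" refers to Lebesgue measure.

### 2.3. The empirical processes

Let $m_n=[n/r_n]$, and let $Y^{s,t}_{n,j}=(X^{s,t}_{n,i})_{(j-1)r_n<i\le jr_n}$ be the $j$-th block. Write $Y_n^{s,t}=Y^{s,t}_{n,1}$ and $Y_n=Y_n^{0,1}$. We set
$$Z_n^{s,t}(f)=\frac1{\sqrt{nv_n}}\sum_{j=1}^{m_n}\big(f(Y^{s,t}_{n,j})-\mathbb Ef(Y^{s,t}_{n,j})\big),\qquad c_n^{s,t}(f,g)=\frac{\mathrm{Cov}\big(f(Y_n^{s,t}),g(Y_n^{s,t})\big)}{r_nv_n}.$$
The usual EPCF is $Z_n^{0,1}$.

For model (1), $X_0$ is uniform on $[0,1]$ and we always take $a_n=v_n=1-u_n$. For $0<t\le1$, the single superscript $t$ stands for $(1-t,t)$. Thus $Z_n^t$ uses the threshold $1-tv_n$ and its natural scale $tv_n$.

The extremal index of (1) is $\theta=1-1/b$ (Chernick, 1981). Its tail chain is
$$W=(1-V,\ 1-V/b,\ \dots,\ 1-V/b^{\Gamma-1}),$$
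where $V$ is uniform on $(0,1)$ and $\Gamma$ is independent of $V$, with $\mathbb P\{\Gamma=p\}=\theta b^{1-p}$ for $p\ge1$. The limit covariance will be expressed through
$$c(f,g)=\mathbb E\big[f(W)g(W)\mathbf 1\{W_1\le\theta\}\big].$$

## 3. Central limit theorems at almost every threshold

### 3.1. Fidis convergence

We write $x_n\ll y_n$ for $x_n=o(y_n)$. For a general stationary sequence we use the following assumptions.

* **(B.1)** $l_n\ll r_n\ll v_n^{-1}\ll n$.
* **(B.2)** For some $K$ and all $n$, the law of $X_{n,1}$ given $X_{n,1}\ne0$ has mean at most $K$ and a density bounded by $K$.
* **(C.1)** $\displaystyle\lim_{L\to\infty}\limsup_{n\to\infty}\,(r_nv_n)^{-1}\mathbb E\big[N(Y_n)^2\mathbf 1\{N(Y_n)>L\}\big]=0$.
* **(D.1)** $\tau_n(l_n)=O(n^{-11})$, with $\tau_n$ defined in A.1.

None of them involves the functionals.

**Theorem 1.** *Assume (B.1), (B.2), (C.1) and (D.1). Let $\mathcal F$ be a countable class of separable functionals. Then for almost every $(s,t)$, and every $f$ in the linear span of $\mathcal F$,*
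$$\mathbb E\exp\big(\mathrm iZ_n^{s,t}(f)\big)-\exp\big(-\tfrac12c_n^{s,t}(f,f)\big)\longrightarrow0. \tag{2}$$
*Hence, at each such $(s,t)$ where $c_n^{s,t}$ converges, the fidis of $(Z_n^{s,t}(f))_{f\in\mathcal F}$ converge to those of the centered Gaussian process with the limit covariance.*

**Remark 1.** The exponent in (D.1) is not optimized. Suppose that the τ-coefficients of $(X_i)$ decay geometrically, as they do for contracting Markov models, and that $1/a_n$ grows at most polynomially. Then (D.1) holds with $l_n$ of order $\log n$. Assumption (B.2) holds for uniform margins with $a_n=v_n$.

For model (1) we use:

* **(B.1′)** $\log n\ll r_n\ll v_n^{-1}\ll n$.
* **(B.3)** $nr_n^2v_n^3\to0$.

Under (B.1′), model (1) satisfies all the assumptions of Theorem 1 (see A.4). However, the line $s=1-t$ is a null set, so the next result needs its own proof even for separable functionals.

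**Theorem 2.** *Consider model (1) under (B.1′). Let $\mathcal F$ be a countable class of bounded cluster functionals. For almost every $t\in(0,1]$, the fidis of $(Z_n^t(f^\circ))_{f\in\mathcal F}$ converge to those of a centered Gaussian process with covariance $tc$. Under (B.3), the same holds for $(Z_n^t(f))_{f\in\mathcal F}$.*

### 3.2. Uniform convergence

An $\epsilon$-bracket is a set $\{f:f^-\le f\le f^+\}$, where $f^\pm$ are cluster functionals with $\mathbb E(f^+-f^-)^2(W)\le\epsilon^2$. No continuity is required of $f^\pm$. Let $H(\epsilon)$ be the logarithm of the least number of $\epsilon$-brackets that cover $\mathcal F$. Consider:

* **(T.1)** $\mathcal F$ is uniformly bounded and $\int_0^1\sqrt{H(\epsilon)}\,d\epsilon<\infty$.
* **(T.2)** $\sqrt{v_n}\int_0^1\big(H(\epsilon)\wedge\sqrt n\big)\,d\epsilon\to0$.

The integral in (T.1) is the one used by Ossiander (1987) for independent data.

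**Theorem 3.** *Consider model (1) under (B.1′), and assume (T.1) and (T.2). For almost every $t\in(0,1]$, the process $(Z_n^t(f^\circ))_{f\in\mathcal F}$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $tc$. Under (B.3), the same holds for $(Z_n^t(f))_{f\in\mathcal F}$.*

**Remark 2.** Given (T.1), condition (T.2) holds in each of the following cases.

1. $\int_0^1H(\epsilon)\,d\epsilon<\infty$.
2. $H(\epsilon)=O(\epsilon^{-\alpha})$ with $1<\alpha<2$, and $nv_n=o(n^{1/\alpha})$.
3. $nv_n^2=O(1)$. Here use $H\wedge\sqrt n\le n^{1/4}\sqrt H$ and dominated convergence.

Together with Section 4, this gives the exact range of the bracketing theorem.

**Corollary 1.** *For model (1) under (B.1′), the following are equivalent.*

1. *For every class satisfying (T.1), the process $(Z_n^t(f))_{f\in\mathcal F}$ converges as in Theorem 3 for almost every $t$.*
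2. *$nv_n^2=O(1)$ and $nr_n^2v_n^3\to0$.*

*If the second statement fails, there is a class satisfying (T.1) for which this convergence fails at every $t$.*

The choice $v_n=n^{-1/2}$ in the simulations of Doukhan and Gómez (2015) lies on the boundary of this range.

### 3.3. Application: the distribution of a cluster statistic

Consider model (1) under (B.1′) and (B.3). Let $\Psi$ be any cluster functional, and put $f_y(x)=\mathbf 1\{x\ne0,\ \Psi(x)\le y\}$. The usual brackets for half-lines give $H(\epsilon)=O(\log(2/\epsilon))$, whatever $\Psi$ is. So for almost every $t$,
$$(Z_n^t(f_y))_{y\in\mathbb R}\ \Longrightarrow\ \big(\sqrt{t\theta}\,B_{G(y)}\big)_{y\in\mathbb R},$$
where $B$ is a Brownian motion and $G(y)=\mathbb P\{\Psi(W)\le y\mid W_1\le\theta\}$.

One need not know the exceptional set. If $t$ is drawn from any density, independently of the data, then almost surely the limit holds conditionally on $t$.

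## 4. Examples

All the examples concern model (1) under (B.1′).

### 4.1. Exceptional thresholds

**Proposition 1.** *Let $T\subset(0,1]$ be countable. There is a continuous $\phi$ on $[0,1]$, with $\phi(0)=0$, such that for $f(x)=\sum_i\phi(x_i)$ the sequence $(Z_n^t(f))_n$ is not tight for any $t$ in some dense $G_\delta$ containing $T$.*

At $t=1$ this functional satisfies the hypotheses of Theorem 1 in the July 2015 version of Doukhan and Gómez (see A.8). Taking $1\in T$ therefore gives a counterexample to that statement. The proposition also shows that the null sets above must be allowed, and must depend on the functional.

### 4.2. Blocks with two runs

A block containing two runs carries information that no affine change of normalization affects.

**Proposition 2.** *If (B.3) fails, there is a bounded cluster functional $f$ with $c(f,f)=0$ and the following property. For every $(s,t)\in[0,1)\times(0,\infty)$, $c_n^{s,t}(f,f)\to0$, but $Z_n^{s,t}(f)$ does not tend to $0$ in probability.*

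Thus (B.3) is necessary in Theorem 2, and Theorem 1 does not extend to all bounded cluster functionals.

### 4.3. Large classes

**Proposition 3.** *In each case below, there is a class satisfying (T.1) for which the convergence of $(Z_n^t(f^\circ))_{f\in\mathcal F}$ in Theorem 3 fails at every $t\in(0,1]$.*

* *(a) The sequence $nv_n^2$ is unbounded.*
* *(b) $1<\alpha<2$ and $nv_n\ne o(n^{1/\alpha})$. Here the class can be chosen with $H(\epsilon)=O(\epsilon^{-\alpha})$.*

So the conditions on $v_n$ in Remark 2 are sharp.

## Appendix. τ-dependence and proofs

### A.1. The τ-coefficients

Let $\mathcal M_i=\sigma(X_j:j\le i)$. For an integrable random vector $\mathbf X$, put
$$\tau(\mathcal M_0,\mathbf X)=\mathbb E\sup_h\big|\mathbb E[h(\mathbf X)\mid\mathcal M_0]-\mathbb Eh(\mathbf X)\big|,$$
where $h$ runs over the 1-Lipschitz functions for the $\ell^1$ distance. Then
$$\tau_n(l)=\sup_{p\ge1}\ \sup_{l\le j_1<\dots<j_p}\ p^{-1}\,\tau\big(\mathcal M_0,(X_{n,j_1},\dots,X_{n,j_p})\big).$$

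From now on $n$ is large. We write $l,r,v,m$ for $l_n,r_n,v_n,m_n$, and $k=nv$. For an integrable variable $F$, set
$$\delta(F)=\mathbb E\big|\mathbb E[F\mid\mathcal M_{-l}]-\mathbb EF\big|.$$
This is a seminorm, and $\delta(F)\le2\mathbb E|F|$. If $F$ is a 1-Lipschitz function of $Y_n$, then $\delta(F)\le r\tau_n(l)$. Fourier transforms use the kernel $e^{-2\pi\mathrm i\omega x}$.

### A.2. Averaging and blocks

**Lemma 1.** *Let $\mu$ be a finite signed measure on $\mathbb R$, with total variation $\|\mu\|$. Let $D(\mu)$ be the supremum of $|\mu(I)|$ over intervals $I$. For real, bounded, Borel $\phi\in L^2(\mathbb R)$ and $T>1$,*
$$\int_{1/T}^T\int_{\mathbb R}\Big|\int\phi\Big(\frac{x-s}t\Big)\mu(dx)\Big|^2ds\,dt\le3T^4\|\phi\|_2^2\,\|\mu\|\,D(\mu).$$

*Proof.* We first use the device of Gallagher (1970). Let $R>0$ and $h=1/(2R)$. The function $x\mapsto\mu((x,x+h])$ has squared $L^2$ norm at most $h\|\mu\|D(\mu)$. Its Fourier transform has modulus $|\hat\mu(\omega)\sin(\pi h\omega)/(\pi\omega)|$, which is at least $(2h/\pi)|\hat\mu(\omega)|$ for $|\omega|\le R$. Since $|\hat\mu|$ is even, Plancherel's theorem gives
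$$\frac1R\int_0^R|\hat\mu(\omega)|^2d\omega\le\frac{\pi^2}4\|\mu\|D(\mu).$$
By Plancherel's theorem in $s$, the integral in the lemma equals
$$\int|\hat\phi(\eta)|^2\int_{1/T}^Tt\,|\hat\mu(\eta/t)|^2\,dt\,d\eta .$$
With $w=1/t$, the inner integral is at most $T^3\int_0^T|\hat\mu(\eta w)|^2dw$. Apply the previous bound with $R=T|\eta|$. □

The next lemma is a form of the dependent Lindeberg method (Bardet et al., 2008).

**Lemma 2.** *Assume (B.1) and (C.1), and fix $(s,t)$. Let $f$ be a cluster functional with $|f|\le AN$ for a constant $A$. Put $F=f(Y_n^{s,t})$, and let $F'$ be the value of $f$ on the first $r-l$ coordinates of $Y_n^{s,t}$. Then (2) holds provided that*
$$\delta(F)+\delta(F')=o(\sqrt k/m)\qquad\text{and}\qquad\delta(F'^2)=o(rv). \tag{3}$$

*Proof.* Write $N=N(Y_n)$. Then $\mathbb EN=rv$, and $\mathbb EN^2=O(rv)$ by (C.1). We have $F=F'$ unless one of the last $l$ coordinates is non-null. So for every $L$,
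$$\mathbb E(F-F')^2\le4A^2\big(L^2lv+\mathbb E[N^2\mathbf 1\{N>L\}]\big),$$
and hence $\mathbb E(F-F')^2=o(rv)$.

Let $F_j,F_j'$ be the corresponding variables for block $j$, and let $D_j=F_j-F_j'$. The variables $D_j-\mathbb E[D_j\mid\mathcal M_{(j-1)r-l}]$ are martingale differences along even $j$, and along odd $j$. Therefore
$$\mathbb E\Big|\sum_{j\le m}(D_j-\mathbb ED_j)\Big|\le2(m\mathbb ED_1^2)^{1/2}+m\,\delta(D_1)=o(\sqrt k).$$

It remains to treat $\eta_j=(F_j'-\mathbb EF')/\sqrt k$. Splitting according to whether $N\le L$, and using (C.1), gives $m\,\mathbb E(\eta_1^2\wedge|\eta_1|^3)\to0$. Also
$$k\,\delta(\eta_1^2)\le\delta(F'^2)+4A^2r^2v^2=o(rv).$$
The variables $\eta_1,\dots,\eta_{j-1}$ are $\mathcal M_{(j-1)r-l}$-measurable. Telescoping and Taylor's formula thus give
$$\big|\mathbb Ee^{\mathrm i\sum_j\eta_j}-(\mathbb Ee^{\mathrm i\eta_1})^m\big|\le m\,\delta(e^{\mathrm i\eta_1})\le m\big[\delta(\eta_1)+\delta(\eta_1^2)+2\mathbb E(\eta_1^2\wedge|\eta_1|^3)\big]\to0 .$$
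Finally, $\mathbb Ee^{\mathrm i\eta_1}=1-\mathbb E\eta_1^2/2+o(1/m)$, and $m\mathbb E\eta_1^2=c_n^{s,t}(f,f)+o(1)$ is bounded. □

### A.3. Proof of Theorem 1

Let $f$ be separable, with $|\phi_j|\le1$. We prove the first condition in (3) for almost every $(s,t)$, and the second for every $(s,t)$. This suffices, because both the first condition and separability are preserved by linear combinations. We argue with $F$. The same arguments apply to $F'$.

Extend $\phi_j$ by zero to $(-\infty,0]$, and let $Y_{(j)}$ be the ordered coordinates of $Y_n$. Then
$$F=\sum_{j\le r}\phi_j\big((Y_{(j)}-s)/t\big).$$
Each $Y_{(j)}$ is a 1-Lipschitz function of $Y_n$. On $(0,\infty)$ it has a density bounded by $Krv\le1$.

*First condition.* Fix $T>1$. Let $\mu_j$ be the conditional law of $Y_{(j)}$ given $\mathcal M_{-l}$ minus its law, restricted to $(1/T,\infty)$. Put
$$\Omega_j=\int\big|\mathbb P\{Y_{(j)}>x\mid\mathcal M_{-l}\}-\mathbb P\{Y_{(j)}>x\}\big|\,dx .$$
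Kantorovich duality gives $\mathbb E\Omega_j\le r\tau_n(l)=O(n^{-10})$.

The conditional survival function at $x$ lies between its averages over $[x,x+h]$ and $[x-h,x]$. The unconditional one is 1-Lipschitz on $[0,\infty)$. Hence $D(\mu_j)\le2(h+\Omega_j/h)$ for $0<h\le1/T$. Taking $h=n^{-5}$ gives $\mathbb ED(\mu_j)=O(n^{-5})$, uniformly in $j$.

Define $\bar F$ like $F$, with $\phi_j\mathbf 1_{[0,\sqrt n]}$ in place of $\phi_j$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\iint_{[1/T,T]^2}m\,\delta(\bar F)\,ds\,dt=O\big(mr\cdot n^{1/4}\cdot n^{-5/2}\big)=O(n^{-5/4}).$$
This is summable in $n$, and $T$ is arbitrary. So $m\,\delta(\bar F)\to0$ for almost every $(s,t)$. By (B.2),
$$\mathbb E|F-\bar F|\le r\,\mathbb P\{X_{n,1}>t\sqrt n\}\le\frac{Krv}{t\sqrt n}=o(\sqrt k/m).$$

*Second condition.* Fix $(s,t)$, an integer $J$ and $\epsilon>0$. For $j\le J$, choose a Lipschitz function $\psi_j$ that vanishes on $(-\infty,0]$, with $|\psi_j|\le1$ and $\int_0^{1/\epsilon}|\phi_j-\psi_j|\le\epsilon$. Let $G=\sum_{j\le J}\psi_j((Y_{(j)}-s)/t)$. By (B.2),
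$$\mathbb E|\phi_j-\psi_j|\big((Y_{(j)}-s)/t\big)\le Krv\epsilon(t+2/t).$$
Since $|F|,|G|\le N=N(Y_n)$, it follows that
$$\mathbb E|F^2-G^2|\le\mathbb E[N^2\mathbf 1\{N>J\}]+2J^2Krv\epsilon(t+2/t).$$
The variable $G^2$ is a Lipschitz function of $Y_n$, with a constant independent of $n$. So $\delta(G^2)=O(rn^{-11})=o(rv)$. Divide by $rv$, and let $n\to\infty$, then $\epsilon\to0$, then $J\to\infty$. □

### A.4. The excesses of the AR(1)-process

Put $U_i=1-X_i$ and $\zeta_i=b-1-\xi_i$. The base-$b$ digits of $U_i$ are $\zeta_i,\zeta_{i-1},\dots$. Thus $U_{i-1}=bU_i\bmod1$ and $\mathcal M_i=\sigma(\zeta_j:j\le i)$. Moreover $X^t_{n,i}=(1-U_i/(tv))_+$.

Given $\mathcal M_0$, the variable $U_j$ is uniform on the points $(U_0+a)b^{-j}$, $0\le a<b^j$. Hence
$$\big|\mathbb P\{U_j<w\mid\mathcal M_0\}-w\big|\le b^{-j},\qquad 0\le w\le1. \tag{4}$$

*The assumptions of Theorem 1.* Replacing $U_0$ by an independent copy shows that $\tau_n(l)\le b^{-l}/v$. With $l=\lceil12\log_bn\rceil$, conditions (B.1) and (D.1) hold, and (B.2) is clear.

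Let $D_L$ count the ordered pairs of exceedances in $Y_n$ at distance greater than $L$. Then $N^2\le(2L+1)N+D_L$, so $N^2\le2D_L$ when $N>4L+2$. By (4), $\mathbb ED_L\le2rv(rv+b^{-L})$. This proves (C.1).

*Runs.* Let $d=d_n=[\log_b(1/v)]$. An exceedance at time $i$ forces $\zeta_{i-d+1}=\dots=\zeta_i=0$. Therefore
$$\mathbb P\{U_i<v\mid\mathcal M_{i-d}\}\le b^{-d}\le bv. \tag{5}$$
The run continues at time $i+1$ if $\zeta_{i+1}=0$. Otherwise there is no exceedance at times $i+1,\dots,i+d$.

Define $\kappa_i(y)=\big((1-b^{i-1}y)_+,\dots,(1-by)_+,(1-y)_+\big)$. Since $U$ is divided by $b$ at each step of a run,
$$h^\circ(Y_n^t)=\sum_{i=1}^rh\big(\kappa_i(U_i/(tv))\big)\,\chi_i, \tag{6}$$
where $\chi_i=\mathbf 1\{\zeta_{i+1}\ne0\}$ for $i<r$ and $\chi_r=1$. Each $\chi_i$ is independent of $\mathcal M_i$.

The $i$-th term of (6) has mean $tv\,\mathbb E\chi_i\int_0^1h(\kappa_i(y))\,dy$. If $b^{-p}\le y<b^{1-p}$ and $p\le i$, then $h(\kappa_i(y))=h(\kappa_p(y))$. Also
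$$\mathbb Eh(W)=\theta\sum_{p\ge1}\int_0^{b^{1-p}}h(\kappa_p(y))\,dy .$$
As $\theta\ge1/2$, we obtain
$$\mathbb Eh^\circ(Y_n^t)\le2rv\,\mathbb Eh(W)\quad(h\ge0),\qquad \frac{\mathbb Eh^\circ(Y_n^t)}{rv}\to t\,\mathbb E[h(W)\mathbf 1\{W_1\le\theta\}]\quad(h\text{ bounded}). \tag{7}$$

Let $R$ be the number of runs of $Y_n^t$. Distinct runs are more than $d$ apart, so (5) gives $\mathbb ER(R-1)\le br^2v^2$. For $|f|\le1$, we have on this block
$$|f-f^\circ|\le\tfrac32R(R-1),\qquad|(f^\circ)^2-(f^2)^\circ|\le R(R-1). \tag{8}$$
In particular,
$$\mathbb E^*\sup_{|f|\le1}|Z_n^t(f)-Z_n^t(f^\circ)|\le3b\sqrt{nr^2v^3}. \tag{9}$$

**Lemma 3.** *Let $g$ be real, bounded and Borel, and vanish outside $[0,1]$. If $v\le1/2$ and $j\ge0$, then*
$$\int_0^1\mathbb E\Big|\mathbb E\big[g(U_j/(tv))\mid\mathcal M_0\big]-\mathbb Eg(U_j/(tv))\Big|\,dt\le\|g\|_\infty\,b^{-j/2}.$$

*Proof.* The conditional expectation is $b^{-j}\sum_{a<b^j}g\big((U_0+a)/(b^jtv)\big)$. Put $A=b^jv$. As a function of $U_0$, it has Fourier coefficients $tv\,\hat g(qAt)$, $q\in\mathbb Z$. By Parseval's identity, the integral in $t$ of its variance is
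$$2\sum_{q\ge1}\int_0^1t^2v^2|\hat g(qAt)|^2dt=\frac{2v^2}A\int_0^\infty|\hat g(\eta)|^2\sum_{q\ge1\vee(\eta/A)}\frac{(\eta/A)^2}{q^3}\,d\eta .$$
The last sum is at most $3/2$. The whole expression is thus at most $\frac32vb^{-j}\|g\|_2^2$. Conclude by the Cauchy–Schwarz inequality. □

### A.5. Proof of Theorem 2

Let $h$ be bounded. By (6) and Lemma 3,
$$\int_0^1\delta\big(h^\circ(Y_n^t)\big)\,dt\le\|h\|_\infty\,rn^{-6}.$$
So $\delta(h^\circ(Y_n^t))=o(n^{-3})$ for almost every $t$. The same holds for the shortened block.

Apply this to the countably many functionals $f$ and $fg$, with $f,g\in\mathcal F$. By (8), for almost every $t$ both conditions in (3) hold for $f^\circ$, for every $f$ in the span of $\mathcal F$. By (7) and (8), $c_n^t(f^\circ,f^\circ)\to tc(f,f)$. Lemma 2 gives the first assertion, and (9) gives the second. □

### A.6. A Bernstein inequality

**Lemma 4.** *Let $h$ be a cluster functional with $|h|\le M$ and $\mathbb Eh^2(W)\le\sigma^2$. Let $L\ge1$ be an integer, $x\ge1$ and $\Lambda=1+Ldb^{-d}$. Then*
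$$\mathbb P\Big\{|Z_n^t(h^\circ)|>28\Big(\sigma\sqrt{\Lambda x}+\frac{M\Lambda x}{\sqrt k}\Big)\Big\}\le6e^{-x}+p(t),$$
*where $p\ge0$ satisfies $\int_0^1p(t)\,dt\le n\,(M/\sigma+M^2/\sigma^2)\,b^{-Ld/2}$.*

*Proof.* We use the following standard fact. Let $(D_j)$ be adapted to $(\mathcal H_j)$, with $|D_j|\le B$ and $\mathbb E[D_j\mid\mathcal H_{j-L}]=0$. If $0<\lambda\le1/(LB)$, then with probability at least $1-2e^{-x}$,
$$\Big|\sum_jD_j\Big|\le\lambda L\sum_j\mathbb E[D_j^2\mid\mathcal H_{j-L}]+x/\lambda. \tag{10}$$
Indeed, $e^z\le1+z+z^2$ for $|z|\le1$. So along each residue class modulo $L$, the variable $\exp\big(\pm L\lambda\sum D_j-L^2\lambda^2\sum\mathbb E[D_j^2\mid\mathcal H_{j-L}]\big)$ has mean at most one. Average the $L$ exponents, then use convexity and Markov's inequality.

By (6), $S(h):=\sum_{j\le m}h^\circ(Y^t_{n,j})$ is a sum of terms indexed by $1\le i\le mr$. Let $T_j(h)$ be the sum of the terms with $(j-1)d<i\le jd$. At most two of them are non-null: one with $\zeta_{i+1}\ne0$, and one at the end of a block.

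Put $\mathcal G_j=\mathcal M_{jd+1}$ and $\rho=db^{-d}$. Define
$$A_j(h)=\mathbb E[T_j(h)\mid\mathcal G_{j-2}],\qquad B_j(h)=\mathbb E[T_j(h)\mid\mathcal G_{j-L-2}],\qquad Q=\sum_jB_j(h^2).$$
The variable $T_j(h)$ is $\mathcal G_j$-measurable. By (5) and the Cauchy–Schwarz inequality,
$$|T_j(h)|\le2M,\quad T_j(h)^2\le2T_j(h^2),\quad|A_j(h)|\le\rho M,\quad A_j(h)^2\le\rho A_j(h^2).$$

Let $0<\lambda\le1/(8\Lambda M)$. Apply (10) with lag 2 to $T_j(h)-A_j(h)$. Apply it with lag $L$ to $A_j-B_j$, for both $h$ and $h^2/M$. With probability at least $1-6e^{-x}$,
$$\Big|\sum_j(T_j-A_j)(h)\Big|\le4\lambda\sum_jA_j(h^2)+\frac x\lambda,\qquad\Big|\sum_j(A_j-B_j)(h)\Big|\le\lambda L\rho Q+\frac x\lambda,$$
and $\sum_jA_j(h^2)\le2Q+Mx/\lambda$. Together these give
$$\Big|S(h)-\sum_jB_j(h)\Big|\le8\lambda\Lambda Q+3x/\lambda .$$

Let $p(t)$ be the probability that $|\sum_jB_j(h)-\mathbb ES(h)|>\sigma$ or $|Q-\mathbb ES(h^2)|>\sigma^2$. Each term is conditioned at distance at least $Ld$. So Lemma 3 and Markov's inequality give the stated bound on $\int p$.

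Outside that event, $Q\le3k\sigma^2$ by (7). The choice $1/\lambda=\max\big(8\Lambda M,\ \sigma\sqrt{k\Lambda/x}\big)$ finishes the proof. □

### A.7. Proof of Theorem 3

We use the chaining with adaptive truncation of Ossiander (1987), with a different lag $L$ at each level. Assume $|f|\le1$ on $\mathcal F$, and clip the brackets to $[-1,1]$. Constants $C$ depend only on $b$.

Put $\epsilon_q=2^{-q}$ and $H_q=\sum_{p=0}^q(1+H(\epsilon_p))$. Assign to each $f$ one $\epsilon_p$-bracket for every $p$. Let $[\pi_qf,\ \pi_qf+\Delta_qf]$ be the intersection of its brackets of levels $p\le q$. Then $\pi_qf$ increases in $q$, $\Delta_qf$ decreases, and $\mathbb E(\Delta_qf)^2(W)\le\epsilon_q^2$. There are at most $e^{H_q}$ possible lists of brackets up to level $q$.

By subadditivity, (T.1) and (T.2) give
$$\sum_q\epsilon_q\sqrt{H_q}<\infty,\qquad\sqrt v\sum_q\epsilon_q(H_q\wedge\sqrt n)\to0 .$$
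Fix $q_0$. Let $q_1=q_1(n)$ be the last $q$ with $H_q\le\sqrt n$, and put $\tilde H_q=H_q(1+vH_q)$. Since $\sqrt k\,\epsilon_{q_1}=2\sqrt v\,\epsilon_{q_1+1}(H_{q_1+1}\wedge\sqrt n)$,
$$\sum_{q_0<q\le q_1}\epsilon_q\sqrt{\tilde H_q}+\sqrt k\,\epsilon_{q_1}\le\sum_{q>q_0}\epsilon_q\sqrt{H_q}+o(1). \tag{11}$$

Let $\alpha_q=\epsilon_q(k/\tilde H_{q+1})^{1/2}$. For each $f$, define $\nu$ pointwise as the first $q\in[q_0,q_1)$ with $\Delta_qf>\alpha_q$, or as $q_1$ if there is none. For large $n$ we have $\alpha_{q_0}\ge2$, so $\nu>q_0$ and
$$f-\pi_{q_0}f=\sum_{q_0<q\le q_1}\Big[(\pi_qf-\pi_{q-1}f)\mathbf 1\{\nu\ge q\}+(f-\pi_qf)\mathbf 1\{\nu=q\}\Big]. \tag{12}$$

Let $\mathcal F_q$ consist of the functionals $(\pi_qf-\pi_{q-1}f)\mathbf 1\{\nu\ge q\}$ and $\Delta_qf\,\mathbf 1\{\nu=q\}$, for $f\in\mathcal F$. It has at most $2e^{H_q}$ elements and does not depend on $t$. Each element lies between $0$ and $\Delta_{q-1}f\wedge\alpha_{q-1}$.

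Apply Lemma 4 to each element, with $\sigma=\epsilon_{q-1}$, $M=\alpha_{q-1}\wedge2$ and $x=2H_q$. Take the least $L$ such that $b^{-Ld/2}\le n^{-3}e^{-4H_q}$. Since $v\log n\to0$, we have $\Lambda x\le C\tilde H_q$.

Since $M/\sigma\le2^q\le e^{H_q}$, the sum of all the terms $p(t)$ has integral $O(n^{-2})$. That sum therefore tends to zero for almost every $t$, simultaneously for all $q_0$. Fix such a $t$. Outside an event of probability at most $12\sum_{q>q_0}e^{-H_q}+o(1)$,
$$|Z_n^t(h^\circ)|\le C\epsilon_q\sqrt{\tilde H_q}\qquad\text{for all }h\in\mathcal F_q,\ q_0<q\le q_1 .$$

This controls the first terms in (12). For the second terms, note that $0\le g\le h$ and (7) imply
$$|Z_n^t(g^\circ)|\le|Z_n^t(h^\circ)|+2\sqrt k\,\mathbb Eh(W).$$
Take $h=\Delta_qf\,\mathbf 1\{\nu=q\}$. If $q<q_1$, then $\sqrt k\,\mathbb Eh(W)\le\sqrt k\,\epsilon_q^2/\alpha_q=\epsilon_q\tilde H_{q+1}^{1/2}$. If $q=q_1$, it is at most $\sqrt k\,\epsilon_{q_1}$. By (11), outside the same event,
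$$\sup_{f\in\mathcal F}\big|Z_n^t\big((f-\pi_{q_0}f)^\circ\big)\big|\le C\sum_{q>q_0}\epsilon_q\sqrt{H_q}+o(1). \tag{13}$$

Discard a further null set of $t$, so that Theorem 2 applies to the countable family of all the $\pi_qf$. Let $q_0\to\infty$ in (13). Since $c$ is continuous for the $L^2$ norm of the law of $W$, the fidis converge on $\mathcal F$. Inequality (13) also gives asymptotic tightness, by the finite partition criterion (van der Vaart and Wellner, 1996, Theorem 1.5.6). Weak convergence follows, and (9) gives the last assertion. □

### A.8. Proof of Proposition 1

**Lemma 5.** *Let $U$ be uniform on $[0,1]$, let $D\ge2$ be an integer and let $\epsilon>0$. There is a 1-periodic Borel function $\psi$ with values $\pm1$ such that $\mathbb E\psi(U)=0$ and*
$$\mathbb P\{\psi(aU)=\psi(U)\text{ for }a=1,\dots,D\}\ge1-\epsilon .$$

*Proof.* Theorem 1.2 of Avila and Candela (2016) states the following. Let $(\Phi_{\mathbf j})$ be a free measure-preserving action of $\mathbb N_0^p$ on an atomless standard probability space. For all $Q\in\mathbb N$ and $\eta>0$, there is a set $B$ whose preimages $\Phi_{\mathbf j}^{-1}B$, $\mathbf j\in\{0,\dots,Q-1\}^p$, are disjoint and have total measure at least $1-\eta$.

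Apply this to multiplication on $\mathbb R/\mathbb Z$ by the $p$ primes not exceeding $D$. Split $B$ into two sets $B^\pm$ of equal measure, and put $\psi=\pm1$ on their preimages. Give the two signs equal measure on the rest of the circle.

If $x\in\Phi_{\mathbf j}^{-1}B$ and all coordinates of $\mathbf j$ are at least $D$, then $\psi(ax)=\psi(x)$ for all $a\le D$. The remaining points have measure at most $\eta+pD/Q$. □

Let $\mathcal C$ be the Banach space of continuous functions on $[0,1]$ that vanish at $0$. Write $Z_n^t(\phi)$ for the process at $f=\sum_i\phi(x_i)$. For $M\in\mathbb N$, put
$$O_M=\big\{(\phi,t)\in\mathcal C\times(0,1]:\ \mathbb P\{|Z_n^t(\phi)|>M\}>1/5\text{ for some }n\big\}.$$
This set is open by Fatou's lemma, since $Z_n^t(\phi)$ is pathwise continuous in $(\phi,t)$. We show that its section at any fixed $t$ is dense in $\mathcal C$.

Fix $\phi_0\in\mathcal C$ and $\epsilon>0$. Let $\mathcal K$ count the exceedances of $1-tv$ at times $1,\dots,mr$. Its mean is asymptotic to $tk$, and its variance is at most $3k$ by (4). Choose $n$ such that $\mathcal K>2M\sqrt k/\epsilon$ with probability at least $0.99$.

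By Lemma 5 with $D=b^n$, we can have $\psi(U_1)=\dots=\psi(U_n)$ with probability at least $0.99$. By Lusin's theorem, some $\omega\in\mathcal C$ with $|\omega|\le1$ equals $x\mapsto\psi(tv(1-x))$ outside a set of measure $0.01/n$. Then
$$\sum_{i\le mr}\omega(X^t_{n,i})=\psi(U_n)\,\mathcal K$$
with probability at least $0.98$.

This sum therefore exceeds $2M\sqrt k/\epsilon$ with probability at least $0.47$, and so does its negative. Whatever its mean is, $\mathbb P\{|Z_n^t(\epsilon\omega)|>2M\}\ge0.47$. By linearity, one of $(\phi_0\pm\epsilon\omega,t)$ lies in $O_M$. This proves density.

Add the rationals of $(0,1]$ to $T$. By Baire's theorem, some $\phi$ satisfies $(\phi,t)\in\bigcap_MO_M$ for all $t\in T$. For this $\phi$, the set of all $t$ with $(\phi,t)\in\bigcap_MO_M$ is a dense $G_\delta$, and tightness fails on it. □

It remains to check the hypotheses of Theorem 1 in Doukhan and Gómez (2015), for any $\phi\in\mathcal C$ at $t=1$. The conditions on block lengths, first moments and dependence follow from A.4. The Lindeberg and small-block conditions follow from (C.1), as in Lemma 2. The covariance converges by (7) and (8), after truncating $f$ on $\{N\le L\}$ and using (C.1).

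### A.9. Proof of Proposition 2

Choose $\gamma>0$ and an infinite set $\mathcal I$ of integers on which $nr_n^2v_n^3\ge\gamma^2$. Make it sparse enough that the intervals $(d_n,r_n)$, $n\in\mathcal I$, are disjoint. Let $Q_n=(b^{r_n})!$, and let $\psi_n$ be given by Lemma 5 with $D=Q_nb^n$ and $\epsilon=1/n$.

For a vector $x$, let $i$ be the last index of its first run of length at least two. Let $i+G$ be the next non-null index. If both exist and $G\in(d_n,r_n)$ for some $n\in\mathcal I$, put
$$\varrho=1-(b-1)\frac{x_{i+G}-x_i}{x_i-x_{i-1}},\qquad f(x)=\psi_n\Big(\frac{Q_n}{b^G\varrho-1}\Big).$$
In all other cases, including a null denominator, put $f(x)=0$. This cluster functional vanishes on vectors with fewer than two runs. So $c(f,f)=0$, and $c_n^{s,t}(f,f)=O(rv)$ by A.4.

Fix $(s,t)$ and $n\in\mathcal I$. Consider a block $Y^{s,t}_{n,j}$ for which $i$ and $G$ exist, and index its coordinates by time. Then $d<G<r$. The non-null coordinates are the same affine function of the corresponding $U$'s, and $U_{i-1}=bU_i$. Hence $\varrho=U_{i+G}/U_i$.

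Moreover $b^GU_{i+G}=U_i+J$ for an integer $1\le J<b^r$. So the value of $f$ on this block is
$$\psi_n\big((Q_n/J)\,U_i\big)=\psi_n\big((Q_n/J)\,b^{n-i}\,U_n\big).$$
Let $\mathcal K$ be the number of such blocks. With probability at least $1-1/n$,
$$\sum_{j\le m}f(Y^{s,t}_{n,j})=\psi_n(U_n)\,\mathcal K .$$

Let $a$ be the least integer with $b^{-a}<(1-s)v$. An occurrence in $(\zeta_i)$ of $a+1$ zeros followed by a one produces a run of length at least two, and ends it. This word has probability of order $v$ and length $o(r)$, and it cannot overlap itself.

By Bonferroni's inequality, it occurs within each of the two halves of a block with probability at least $c_sr^2v^2$, for some $c_s>0$. These events are independent across blocks. So with probability tending to one along $\mathcal I$,
$$\mathcal K\ge c_snrv^2/2\ge c_s\gamma\sqrt k/2 .$$
Each sign of $\psi_n(U_n)$ has probability $1/2$. Whatever the centering is,
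$$\liminf_{n\in\mathcal I}\ \mathbb P\{|Z_n^{s,t}(f)|\ge c_s\gamma/2\}\ge1/2 .\qquad□$$

### A.10. Proof of Proposition 3

The construction rests on the fact that $O(\sqrt n)$ digits suffice to describe a large set that the sample misses.

**Lemma 6.** *There are constants $C,\beta>0$, and for large $n$ families $\mathcal A_n$ of at most $e^{C\sqrt n}$ Borel subsets of $(0,1)$, with the following property. For each $t\in(0,1]$ and all large $n$, with probability at least $1/2$, some $A\in\mathcal A_n$ has measure at least $\beta$ and contains none of the points $U_i/(tv)$, $1\le i\le n$.*

*Proof.* Let $J=\lceil\sqrt n\rceil$. Choose an integer $a$ such that $p=b^{-a}$ lies in $(1/(4bJ),1/(4J)]$. Let $w$ be the least integer with $b^w\ge4bJ$.

In a base-$b$ expansion, call an occurrence of the word $10\cdots0$ of length $a$ a *marker*. Call the next $w$ digits its *label*. For a set $\Sigma$ of labels, let $E_\Sigma\subset[0,1)$ consist of the numbers having a marker that starts at a position in $(J,2J]$ and has its label in $\Sigma$. Write $E$ for this set when all labels are allowed.

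Markers cannot overlap. So Bonferroni's inequality and the union bound give the Lebesgue measures
$$|E|\ge Jp/2\ge\frac1{8b},\qquad|E_\Sigma|\le Jp\,b^{-w}\,\#\Sigma\le\frac{\#\Sigma}{16bJ}.$$

Now let $\Sigma$ be the set of labels of the markers of $U_n$ that start at positions at most $n+2J$. Since $U_i=b^{n-i}U_n\bmod1$, none of $U_1,\dots,U_n$ lies in $E\setminus E_\Sigma$. Also $\mathbb E\#\Sigma\le(n+2J)p\le J/2$. With probability at least $1/2$ we thus have $\#\Sigma\le J$, and then $|E\setminus E_\Sigma|\ge1/(16b)$.

For every $\Sigma$, the set $E\setminus E_\Sigma$ has period $b^{-J}$ and is a union of $b$-adic intervals of length $b^{-3J}$. Let $E'_\Sigma$ be the union of the open middle thirds of these intervals. Let $\mathcal A_n$ consist of the sets
$$\{y\in(0,1):t'vy\in E'_\Sigma\},$$
where $\Sigma$ is any set of labels and $t'\in(0,1]$ is a multiple of $b^{-3J}/3$. There are at most $2^{b^w}\cdot3b^{3J}\le e^{C\sqrt n}$ of them.

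Take the random $\Sigma$ above, and the least admissible $t'\ge t$. If $y=U_i/(tv)<1$, then $|t'vy-U_i|\le b^{-3J}/3$, so $t'vy\notin E'_\Sigma$. For large $n$, the interval $(0,t'v)$ contains a full period. The chosen set then has measure at least $|E'_\Sigma|/2\ge1/(96b)$. □

Given an infinite set $\mathcal I$ of large integers and a sequence $\epsilon_n\to0$, let
$$\mathcal F=\{0\}\cup\big\{x\mapsto\epsilon_n\mathbf 1_A(1-\max_ix_i):\ n\in\mathcal I,\ A\in\mathcal A_n\big\}.$$
All the functionals with $\epsilon_n\le\epsilon$ lie in one $\epsilon$-bracket. Listing the others gives
$$H(\epsilon)\le C'\max\{\sqrt n:\ n\in\mathcal I,\ \epsilon_n>\epsilon\},$$
with $\max\emptyset=0$.

In case (a), take $\epsilon_n=(nv_n)^{-1/2}$, and choose $\mathcal I$ with $\sum_{n\in\mathcal I}(nv_n^2)^{-1/4}<\infty$. Then
$$\int_0^1\sqrt{H(\epsilon)}\,d\epsilon\le\sqrt{C'}\sum_{n\in\mathcal I}\epsilon_nn^{1/4}<\infty .$$
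In case (b), take $\epsilon_n=n^{-1/(2\alpha)}$, and choose $\mathcal I$ on which $nv_n/n^{1/\alpha}$ is bounded away from zero. Then $H(\epsilon)=O(\epsilon^{-\alpha})$. In both cases $\epsilon_n\sqrt{nv_n}$ is bounded away from zero on $\mathcal I$.

Fix $t$, and let $n\in\mathcal I$ be large. By Lemma 6 and (6), with probability at least $1/2$ some $f\in\mathcal F$ with $\|f\|_\infty\le\epsilon_n$ vanishes on every observed run, while $\mathbb Ef^\circ(Y_n^t)\ge\epsilon_n\theta\beta trv$. For this $f$,
$$Z_n^t(f^\circ)\le-\tfrac12\theta\beta t\,\epsilon_n\sqrt{nv_n},\qquad c(f,f)\le\epsilon_n^2 .$$
So the process is not asymptotically equicontinuous at $0$ for the semi-metric defined by $c$. Convergence to a tight Gaussian process with covariance $tc$ would imply this equicontinuity (van der Vaart and Wellner, 1996, Example 1.5.10). □

### A.11. Proof of Corollary 1

The second statement implies the first, by Theorem 3 and Remark 2. If (B.3) fails, take the single functional of Proposition 2. If (B.3) holds and $nv_n^2$ is unbounded, take the class of Proposition 3(a) and use (9). In both cases the convergence fails at every $t$. □
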